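\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\title{\bfseries Natural Hypergradients for Data Reweighting: Exact Cancellation, Global Convergence, and Single-Loop Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural Hypergradient Descent (NHGD) replaces the inner Hessian of a bilevel problem by the empirical Fisher matrix. Its theory needs a well-specified model, yet it performs well on data reweighting with half of the labels corrupted. We show that reweighting needs no relation between the two matrices. With exponential weights, the Fisher matrix is the Gram matrix of the cross derivative, and it cancels from the motion of the fitted model. For generalized linear losses whose gradients surround the origin, including softmax regression with enough noisy labels, we prove that NHGD converges to a \emph{global} minimizer of the nonconvex outer problem. On each such instance it reaches accuracy $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-1})$ samples. Without its inner loop, the method becomes the heavy-ball method on the validation loss, with the inner Hessian as friction. For logistic or strongly convex losses it then converges globally for every ratio of the two stepsizes. Its local rate is accelerated and does not depend on the Fisher matrix. On some instances the exact hypergradient is arbitrarily slower, or unstable.
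\end{abstract}

\section{Introduction}
Data reweighting is a standard application of bilevel optimization \cite{franceschi,ren}. Each training example receives a weight, and the weights are tuned so that the fitted model does well on a validation set. Given training losses $l_1,\dots,l_N$ on $\R^d$ and a validation loss $f$, the problem is
\begin{equation}\label{eq:problem}
\min_{v\in\R^N}\Phi(v):=f(\theta^*(v)),\qquad
\theta^*(v)=\argmin_{\theta}\ \ell(v,\theta),\qquad
\ell(v,\theta):=\sum_{i=1}^N w_i\,l_i(\theta)+\frac\lambda2\|\theta\|^2,
\end{equation}
where $w_i=e^{v_i}$. The function $\Phi$ is in general nonconvex, even when all the losses are convex. Write $g_i=\nabla l_i(\theta)$ and
\[
p:=\nabla_\theta\ell,\qquad H:=\nabla^2_{\theta,\theta}\ell,\qquad
B:=\nabla^2_{\theta,v}\ell=[\,w_1g_1,\dots,w_Ng_N\,].
\]
Implicit differentiation gives $\nabla\theta^*=-H^{-1}B$ and $\nabla\Phi=-B^\top H^{-1}\nabla f$.

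Kong, Chen, Zhang and Mou \cite{kong} proposed NHGD, which replaces $H$ by the empirical Fisher information matrix (EFIM) of the inner stochastic gradients. When examples are sampled uniformly, the EFIM of the data term of \eqref{eq:problem} estimates a constant multiple of
\[
F:=\sum_{i=1}^N w_i^2\,g_ig_i^\top .
\]
Their analysis assumes that the fitted model equals the data distribution for every $v$, so that the Fisher matrix equals the Hessian. This assumption makes the optimal inner value constant in $v$. In \eqref{eq:problem}, that value has partial derivatives $w_il_i(\theta^*(v))$, which are positive for the cross-entropy loss. In fact $F$ and $H$ can be any two positive definite matrices (Section~\ref{sec:examples}). Nevertheless, NHGD does well in their experiment on reweighting corrupted labels. We therefore ask:
\begin{center}
\emph{Why should the inverse Fisher matrix work for data reweighting,\\ where it does not approximate the inverse Hessian?}
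\end{center}

The answer starts from the identity $F=BB^\top$. It shows that $B^\top F^{-1}$ is the right pseudoinverse of the cross derivative. Along the natural hypergradient flow $\dot v=B^\top F^{-1}\nabla f$, the fitted model therefore obeys
\begin{align}
H\dot\theta+\nabla f(\theta)&=0 &&\text{if the inner problem is solved exactly,}\label{eq:first}\\
\tau^{-1}\ddot\theta+H\dot\theta+\nabla f(\theta)&=0 &&\text{if $\dot\theta=-\tau\nabla_\theta\ell$, for any $\tau>0$.}\label{eq:second}
\end{align}
The Fisher matrix appears in neither equation, and both dissipate energy. This does not yet prove convergence. The weights may vanish or blow up, making $F$ singular or $H$ arbitrarily ill-conditioned. Ruling this out is the main work of the paper.

\paragraph{Contributions.}

1. \textit{Algorithmically}, we identify when the cancellation occurs (Proposition~\ref{prop:cancel}).
(1) It holds on every mini-batch with invertible EFIM.
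(2) Up to scale, the EFIM is the only surrogate computed from the current gradients that always gives descent, and exponential weights are the only parameterization for which it does.
(3) It leads to a single-loop method (Algorithm~\ref{alg:single}). Such an extension was left open in \cite{kong}.

2. \textit{Theoretically}, we prove three results with no specification assumption.
(1) NHGD converges to a global minimizer of $\Phi$ (Theorems~\ref{thm:flow} and~\ref{thm:stochastic}).
(2) For logistic or strongly convex losses, so does the single-loop method, with no separation of time scales (Theorem~\ref{thm:single}).
(3) The local rate of the single-loop method is accelerated and independent of $F$ (Theorem~\ref{thm:local}).

\section{Related Works}

\subsection{Hypergradient Methods for Data Reweighting}
General bilevel theory provides stationary points. NHGD needs $\tilde{\mathcal O}(\epsilon^{-2})$ samples to reach $\|\nabla\Phi\|^2\le\epsilon$ under well-specification \cite{kong}. Without additional structure, stochastic first-order methods need $\Omega(\epsilon^{-3})$ queries in the worst case \cite{gu}. Single-loop analyses restrict the ratio of the outer to the inner stepsize \cite{dagreou,hong}. Table~\ref{tab} compares these guarantees with ours.

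\begin{table}[t]
\centering\small
\caption{``Stationary'' means $\|\nabla\Phi\|^2\le\epsilon$, and ``global'' means $\Phi-\min\Phi\le\epsilon$. The first two rows are worst-case bounds over classes that allow nonconvex $f$. The last two require convex $f$, and their constants depend on the instance.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Inner problem & Guarantee & Cost\\
\midrule
Any first-order method \cite{gu} & strongly convex & stationary & $\Omega(\epsilon^{-3})$ samples\\
NHGD \cite{kong} & well-specified & stationary & $\tilde{\mathcal O}(\epsilon^{-2})$ samples\\
\midrule
NHGD (Theorem~\ref{thm:stochastic}) & reweighting & global & $\tilde{\mathcal O}(\epsilon^{-1})$ samples\\
Single loop (Theorem~\ref{thm:single}) & reweighting & global & $\mathcal O(\log\epsilon^{-1})$ passes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Global convergence} is known in special cases. The closest result we know is that of Xiao and Chen \cite{xiao}, who analyze a penalty method for reweighting linear least-squares models under structural conditions on the data. Roy, So and Ma \cite{roy} obtain stationarity guarantees for strongly convex losses.

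\textbf{Collapse of the weights} is a known danger. Ivanova and Ablin \cite{ivanova} show that warm-started hypergradient dynamics on the simplex can reach sparse, suboptimal weights when the weights move much faster than the model. Theorem~\ref{thm:single} excludes collapse for the natural hypergradient with unnormalized weights.

\subsection{Other Surrogates for the Hessian}
Hypergradients have also been computed with the identity matrix \cite{ren}, Kronecker factors \cite{liao} and matrix-free inverse EFIMs \cite{zakarias}. Kunstner, Balles and Hennig \cite{kunstner} show that the EFIM can be a poor estimate of curvature. Our results are compatible with this criticism, since they do not use it as one. Choosing weights so that the training gradient matches the validation gradient is the idea behind gradient matching \cite{killamsetty}. NHGD applies that idea to the \emph{increment} of the weights.

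\subsection{Affine Scaling, Projections and Momentum}
The matrix $F$ is the normal matrix of Dikin's affine-scaling method \cite{dikin}. There, the reciprocals of the variables move in the row space of a fixed constraint matrix \cite{adler}, and empirical likelihood weights have the same form \cite{owen}. Lemma~\ref{lem:weights} adapts this observation to a matrix that moves with $\theta$. G\"unt\"urk and Thao \cite{gunturk} proved that relaxed projections onto finitely many subspaces of $\R^d$, applied in any order, trace a path of finite length. Lemma~\ref{lem:length} is a continuous-time, nonquadratic counterpart. Equation~\eqref{eq:second} is Polyak's heavy-ball equation \cite{polyak} with matrix friction. Platt and Barr \cite{platt} derived a similar oscillator from multiplier dynamics.

\section{Natural Hypergradient Algorithms for Data Reweighting}

\paragraph{Cancellation.}
For sampled indices $i_1,\dots,i_T$, define
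\begin{equation}\label{eq:hats}
\hat F=\frac NT\sum_{t=1}^T w_{i_t}^2\,g_{i_t}g_{i_t}^\top,\qquad
\hat B=\frac NT\sum_{t=1}^T w_{i_t}\,g_{i_t}e_{i_t}^\top .
\end{equation}

\begin{proposition}\label{prop:cancel}
Evaluate all quantities at $\theta^*(v)$. Suppose that $F,H\succ0$ and $u:=\nabla f\ne0$.
\begin{enumerate}
\item[(i)] For every sample with $\hat F\succ0$, the direction $\zeta=\hat B^\top\hat F^{-1}u$ satisfies $(\nabla\theta^*)\zeta=-H^{-1}u$. Hence $\nabla\Phi^\top\zeta=-u^\top H^{-1}u<0$.
\item[(ii)] A direction $\zeta=B^\top z$ satisfies $\nabla\Phi^\top\zeta\le0$ for all strongly convex losses with the given $\theta^*(v)$, $g_1,\dots,g_N$ and $u$ if and only if $z=cF^{-1}u$ for some $c\ge0$.
\item[(iii)] Replace $e^{v_i}$ by $\sigma(v_i)$, where $\sigma,\sigma'>0$ on an interval, and define $B$ and $F$ accordingly. Then $B^\top F^{-1}u$ is a descent direction on every instance if and only if $\sigma'/\sigma$ is constant.
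\end{enumerate}
\end{proposition}

\paragraph{Double loop.}
This is Algorithm~1 of \cite{kong}, applied to \eqref{eq:problem}. At outer iteration $k$, run $T$ steps of warm-started SGD projected onto a ball $\Theta$, using the gradients $Nw_{i_t}g_{i_t}+\lambda\theta$ with independent uniform indices. Form \eqref{eq:hats} from the gradients computed along the way. With $\theta_k$ the last inner iterate, set
\begin{equation}\label{eq:double}
v_{k+1}=v_k+\alpha\,\hat B^\top\hat F^{-1}\nabla f(\theta_k),
\end{equation}
skipping the step if $\hat F$ is singular.

\paragraph{Single loop.}
Algorithm~\ref{alg:single} takes one inner step per outer step. Both steps use the same per-example gradients, and neither uses second derivatives.

\begin{algorithm}[h]
\caption{Single-Loop Natural Reweighting}\label{alg:single}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $v_0$, $\theta_0$, stepsizes $\alpha,\beta>0$
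\FOR{$k=0,1,\dots$}
\STATE Compute $g_i=\nabla l_i(\theta_k)$, $B=[\,e^{v_{k,i}}g_i\,]_{i\le N}$ and $F=BB^\top$
\STATE $v_{k+1}=v_k+\alpha B^\top F^{-1}\nabla f(\theta_k)$
\STATE $\theta_{k+1}=\theta_k-\beta\big(\sum_i e^{v_{k+1,i}}g_i+\lambda\theta_k\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Continuous time.}
The two methods discretize
\begin{equation}\label{eq:flow}
\dot v=B^\top F^{-1}\nabla f(\theta),\qquad
\begin{cases}\theta=\theta^*(v)&\text{(double loop)},\\ \dot\theta=-\tau p&\text{(single loop, $\tau=\beta/\alpha$)}.\end{cases}
\end{equation}
In both cases $\dot p=B\dot v+H\dot\theta=\nabla f+H\dot\theta$, which proves \eqref{eq:first} and \eqref{eq:second}. Let $f^*=\min f$. Define the energy by $E=f(\theta)-f^*$ in the double loop and $E=f(\theta)-f^*+\frac\tau2\|p\|^2$ in the single loop. Then
\begin{equation}\label{eq:energy}
\dot E=-\cD,\qquad \cD:=\dot\theta^\top H\dot\theta\ge0 .
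\end{equation}

\paragraph{Practical Considerations.}
Exact cancellation requires exponential weights and the same samples in $\hat B$ and $\hat F$. It also requires that neither damping nor the gradient of the fixed ridge term enter $\hat F$. The experiments in \cite{kong} use clipped weights, an exponentially averaged EFIM and a separate batch for $\hat B$. Our theorems therefore do not cover those runs.

\section{Convergence Analysis}
Throughout, $c,C>0$ denote constants that may depend on the instance, the starting point and $\tau$. They do not depend on time, $\alpha$, $K$, $T$ or $\delta$.

\begin{assumption}\label{as:inner}
Each loss has the form $l_i(\theta)=\varphi_i(A_i\theta)$, where $A_i$ is a matrix and $\varphi_i$ is $C^3$ with positive definite Hessian. Either $\lambda>0$, or else $\lambda=0$, $\bigcap_i\ker A_i=\{0\}$ and $\theta^*(v)$ exists for all $v$.
\end{assumption}

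This covers least squares, logistic and softmax regression. It also covers all strongly convex $C^3$ losses, by taking $A_i=I$.

\begin{assumption}\label{as:outer}
The function $f$ is $C^3$, has positive definite Hessian, and attains its minimum at some $\theta^\circ$.
\end{assumption}

Let $E_0$ be the initial energy. We assume $E_0>0$, since otherwise the starting point is optimal. The set $\cS:=\{f\le f^*+E_0\}$ is compact and convex, and the flows remain in it by \eqref{eq:energy}. Fix $\nu,L_f>0$ with $\nu I\preceq\nabla^2f\preceq L_fI$ on $\cS$.

\begin{assumption}\label{as:surround}
At every $\theta\in\cS$ the gradients \emph{surround the origin}: for each $x\neq0$ there is an $i$ with $x^\top g_i(\theta)>0$.
\end{assumption}

By compactness there is $r>0$ with $\max_ix^\top g_i(\theta)\ge r\|x\|$ on $\cS$. In particular, $F\succeq r^2(\min_iw_i)^2I$ there. Assumption~\ref{as:surround} takes the place of well-specification, and label noise helps it to hold.

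\begin{proposition}\label{prop:noise}
\begin{enumerate}
\item[(i)] Let $l_i(\theta)=\log(1+e^{-x_i^\top\theta})$, with the label absorbed into $x_i$. The gradients surround the origin at every $\theta\in\R^d$ if and only if the data are not separable, meaning that no $x\ne0$ has $x_i^\top x\ge0$ for all $i$.
\item[(ii)] Consider softmax regression with $M$ classes and features in $\R^n$. Let $\theta$ range over the $M\times n$ matrices with zero column sums, so that $d=(M-1)n$. Suppose that any $n$ feature vectors are linearly independent, that the labels are independent, and that each label takes each value with probability at least $\varrho$. Then, with probability at least $1-(NM^2)^de^{-\varrho(N-n)}$, the gradients surround the origin at every $\theta$.
\end{enumerate}
\end{proposition}

In these cases Assumption~\ref{as:surround} holds for every validation loss and every initialization.

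\subsection{Analysis for the Double Loop}

\subsubsection{Global Convergence}

\begin{theorem}\label{thm:flow}
Under Assumptions~\ref{as:inner}--\ref{as:surround}, the double-loop flow \eqref{eq:flow} exists for all $t\ge0$. The log-weights $v(t)$ converge to a finite global minimizer of $\Phi$, and $\Phi(v(t))-f^*\le Ce^{-ct}$.
\end{theorem}

\begin{theorem}\label{thm:stochastic}
Let Assumptions~\ref{as:inner}--\ref{as:surround} hold, and let $\Theta$ contain $\cS$ in its interior. Use inner stepsizes $1/(\bar\mu t)$ for a fixed, sufficiently small $\bar\mu>0$; when $\lambda>0$, one may take $\bar\mu=\lambda$. If $\alpha\le c$, $\delta\in(0,1/3)$ and $T\ge C(1+\alpha K)^2\log(KT/\delta)$, then with probability at least $1-\delta$ the iterates \eqref{eq:double} satisfy
\[
\Phi(v_K)-\min\Phi\le C\left(e^{-c\alpha K}+\frac{\log(KT/\delta)}{T}\right).
\]
Thus $K=\mathcal O(\log\epsilon^{-1})$ outer steps and $\tilde{\mathcal O}(\epsilon^{-1})$ samples give an $\epsilon$-optimal point.
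\end{theorem}

\begin{remark}
We do not claim that the constants are polynomial in $N$, $d$ or $1/r$. The theorems describe the behavior of NHGD; under Assumption~\ref{as:surround}, one could also solve \eqref{eq:problem} by minimizing $f$ and then solving a linear feasibility problem for $w$. The limiting model is $\theta^\circ$ whatever the training labels are. Convergence therefore does not certify that corrupted examples have been identified.
\end{remark}

\subsubsection{Proof Sketch of Theorems~\ref{thm:flow} and~\ref{thm:stochastic}}

\paragraph{Step 1: Reduction to finitely many directions.}
No bound on the condition number of $H$ is available in advance. However, $H^{-1}$ is always a nonnegative combination of finitely many \emph{fixed} matrices $n_jn_j^\top$ (Lemma~\ref{lem:cone}). So \eqref{eq:first} is coordinate descent along the directions $n_j$, at uncontrolled rates.

\paragraph{Step 2: The model travels a finite distance.}
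The next bound holds for arbitrary rates.

\begin{lemma}\label{lem:length}
Let $n_1,\dots,n_m$ be unit vectors. Suppose that $\theta:[0,t_1]\to\cS$ solves $\dot\theta=-\sum_jc_j(t)\,n_jn_j^\top\nabla f(\theta)$, with continuous $c_j\ge0$. Then $\int_0^{t_1}\|\dot\theta\|\le C\|\nabla f(\theta(0))\|$, where $C$ depends only on $\nu$, $L_f$ and the $n_j$.
\end{lemma}

\paragraph{Step 3: Finite distance keeps the weights bounded.}
Let $L_0$ and $\Gamma$ bound $\|\nabla^2l_i\|$ and $\|g_i\|$ on $\cS$, and let $s(t)=\int_0^t\|\dot\theta\|$.

\begin{lemma}\label{lem:weights}
Under Assumptions~\ref{as:inner}--\ref{as:surround}, both flows in \eqref{eq:flow} satisfy
\[
\min_iw_i(t)\ \ge\ \frac{r}{r+\Gamma}\,e^{-L_0s(t)/r}\,\min_iw_i(0).
\]
If $s$ is bounded on the interval of existence, then so is $\|v\|$.
\end{lemma}

Once $v$ is bounded, so are $H$ and $F^{-1}$, and the energy decays exponentially.

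\paragraph{Step 4: Discretization and sampling.}
Convergence survives small errors in the steps (Lemma~\ref{lem:transfer}). The inner loop produces errors of order $\sqrt{\log(KT/\delta)/T}$. Appendix~\ref{app:double} gives the full proofs.

\subsection{Analysis for the Single Loop}

\subsubsection{Global Convergence and Local Rate}

\begin{theorem}\label{thm:single}
Let Assumptions~\ref{as:inner}--\ref{as:surround} hold with $\lambda>0$. Suppose that either
\begin{enumerate}
\item[(a)] every $l_i$ has positive definite Hessian, or
\item[(b)] $l_i(\theta)=\varphi_i(x_i^\top\theta)$ with $\varphi_i'$ nowhere zero, as in logistic regression.
\end{enumerate}
Then, whatever the ratio $\tau>0$, the single-loop flow exists for all time and converges exponentially to a point $(v_\infty,\theta^\circ)$ with $\theta^*(v_\infty)=\theta^\circ$. Moreover, for $\alpha\le c$ and $\beta=\tau\alpha$, Algorithm~\ref{alg:single} satisfies
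\[
\Phi(v_k)-\min\Phi+\|\theta_k-\theta^*(v_k)\|^2\le Ce^{-c\alpha k}.
\]
\end{theorem}

Near a solution the stepsizes and the rate are explicit, and neither (a) nor (b) is needed.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:inner} and~\ref{as:outer} hold, and let $\theta^*(v^\circ)=\theta^\circ$. At $(v^\circ,\theta^\circ)$, suppose that $F\succ0$, $\mu I\preceq H\preceq LI$ and $\nu I\preceq Q:=\nabla^2f\preceq L_fI$. Let $\beta\le1/L$, $\alpha\beta\le1/L_f$ and
\[
1-\min\Big\{\frac{\beta\mu}2,\ \frac{\alpha\nu}{\alpha\nu+L}\Big\}<\rho<1 .
\]
From every sufficiently close starting point, Algorithm~\ref{alg:single} converges to a global minimizer, with $\|\theta_k-\theta^\circ\|+\|p_k\|=\mathcal O(\rho^k)$.

In particular, let $\kappa=L/\mu$ and $\kappa_f=L_f/\nu$. The choice $\beta=\min\{1,\sqrt{\kappa/\kappa_f}\}/L$ and $\alpha\beta=1/L_f$ gives local iteration complexity $\mathcal O\big((\kappa+\sqrt{\kappa\kappa_f})\log\epsilon^{-1}\big)$.
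\end{theorem}

\begin{remark}
With exact inner solves, the double loop linearizes to $I-\alpha H^{-1}Q$, and the eigenvalues of $H^{-1}Q$ can differ by a factor $\kappa\kappa_f$. When $\kappa_f\ge\kappa$, removing the inner loop thus replaces this worst-case factor by its square root. The unconverged inner gradient $p$ acts as momentum.
\end{remark}

\subsubsection{Proof Sketch of Theorems~\ref{thm:single} and~\ref{thm:local}}

\paragraph{Step 1: Finite distance with unbounded friction.}
In case (a), $H$ may be large but is well conditioned. The derivative of $\|p\|\,p^\top\nabla f/E$, together with the dissipation, then controls the speed. In case (b), $\|H\|$ grows at most linearly in $S=S_0+\int\|\nabla f\|$. Each doubling of $S$ costs a fixed decrease in the square root of a modified energy, so $S$ is bounded.

\paragraph{Step 2: Convergence.}
Lemmas~\ref{lem:weights} and~\ref{lem:transfer} now apply as in the double loop.

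\paragraph{Step 3: Local rate.}
The linearized iteration has a quadratic eigenvalue problem with symmetric coefficients. Rayleigh quotients reduce it to the scalar heavy-ball recursion, even when $H$ and $Q$ do not commute. Appendix~\ref{app:single} gives the full proofs.

\section{Examples}\label{sec:examples}
We report no numerical experiments; the following examples are solved exactly. Any positive definite triple $(F,H,Q)$ occurs at a global minimizer $(v,\theta)=(0,0)$. To see this, take $N=2d$, $0<\lambda<\lambda_{\min}(H)$ and
\[
l_{\pm j}(\theta)=\pm\tfrac1{\sqrt2}\,\theta^\top F^{1/2}e_j+\tfrac1{2N}\,\theta^\top(H-\lambda I)\theta,\qquad f(\theta)=\tfrac12\theta^\top Q\theta .
\]

\paragraph{The exact hypergradient can be arbitrarily slower.}
With exact inner solves, exact hypergradient descent acts on $\theta$ to first order as $I-\alpha H^{-1}FH^{-1}Q$. Take $H=Q=I$, and let $F$ have condition number $\kappa_F$. For every $\alpha$, the spectral radius is at least $(\kappa_F-1)/(\kappa_F+1)$. For Algorithm~\ref{alg:single} with $\alpha=\beta=1$, the linearization \eqref{eq:linear} has spectral radius zero. Here the mismatch between $F$ and $H$ slows only the exact method.

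\paragraph{The exact hypergradient can be unstable in a single loop.}
Replace $F^{-1}$ by $H^{-1}$ in the single-loop flow. Its linearization is $\ddot\theta+\tau H\dot\theta+\tau FH^{-1}Q\theta=0$. Take
\[
F=\begin{pmatrix}3&-2\\-2&3\end{pmatrix},\quad
H=\begin{pmatrix}1&0\\0&4\end{pmatrix},\quad
Q=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad\text{so that}\quad
H^{-1}QF=\begin{pmatrix}1&1\\-1/4&1\end{pmatrix}.
\]
The similar matrix $FH^{-1}Q$ has eigenvalues $1\pm \mathrm i/2$. As $\tau\to0$, the characteristic roots divided by $\sqrt\tau$ converge to the square roots of $-1\mp \mathrm i/2$. Two of these have positive real part, so the minimizer is unstable for all small $\tau$. For the natural flow, the energy decreases for every $\tau$.

\paragraph{Assumption~\ref{as:surround} cannot be imposed only at the endpoints.}
Let $\lambda=0$ and $l_i=\frac12\|\theta-x_i\|^2$, with the four points $(1,1)\pm(2,2)$ and $(1,1)\pm(0.1,-0.1)$. Let $f=\frac12\theta_1^2+\theta_2^2$ and $v(0)=0$. The gradients surround the origin both at $\theta^*(0)=(1,1)$ and at $\theta^\circ=0$, and $\min\Phi=0$. Since $H$ is a multiple of the identity, \eqref{eq:first} follows the parabola $\theta_2=\theta_1^2$. Every weighted mean of the $x_i$ has $|\theta_1-\theta_2|\le0.2$, so the flow cannot pass $(\frac12,\frac14)$. Hence $\Phi\ge3/16$ for as long as the flow exists.

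\section{Conclusion}
In data reweighting with exponential weights, the inverse EFIM inverts the cross derivative. NHGD is then preconditioned gradient descent on the validation loss, and its single-loop version is the heavy-ball method. This gives global convergence with no agreement between the Fisher matrix and the Hessian. Two questions remain open: whether Theorem~\ref{thm:single} holds for all losses in Assumption~\ref{as:inner}, including softmax, and whether the global phase admits polynomial bounds.

\appendix

\section{Auxiliary Results}
In all appendices, $u=\nabla f(\theta)$.

\subsection{Proof of Proposition~\ref{prop:cancel}}
(i) Since $Be_i=w_ig_i$, we have $B\hat B^\top=\hat F$, even with repeated indices. Thus $B\zeta=u$, and the claim follows from $\nabla\theta^*=-H^{-1}B$.

(ii) Put $b=B\zeta=Fz$, so that $\nabla\Phi^\top\zeta=-u^\top H^{-1}b$. If $b=cu$ with $c\ge0$, this is nonpositive. Otherwise there is an $x$ with $(x^\top u)(x^\top b)<0$. For small $\varepsilon>0$, the matrix $P=xx^\top+\varepsilon I$ then has $u^\top Pb<0$. Choose $a$ so large that $aP^{-1}\succ\lambda I$. Take quadratic losses with gradients $g_i$ at the given point and common Hessian $(aP^{-1}-\lambda I)/\sum_iw_i$. The given point is still the inner minimizer, and $H=aP^{-1}$. Hence $\nabla\Phi^\top\zeta>0$.

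(iii) Now $BB^\top=\sum_i\sigma'(v_i)^2g_ig_i^\top$ and $F=\sum_i\sigma(v_i)^2g_ig_i^\top$. If $h:=(\sigma'/\sigma)^2$ is constant, these matrices are proportional, which gives descent. Suppose instead that $h(a)\ne h(a')$. Take $\theta^*=0$, two examples with $v_i=a$ and gradients $\pm e_1$, and two with $v_i=a'$ and gradients $\pm e_2$. For $u=(1,1)$, the vector $b=BB^\top F^{-1}u=(h(a),h(a'))$ is not parallel to $u$. The construction in (ii) gives ascent. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}
(i) At every $\theta$, the gradient $g_i$ is a negative multiple of $x_i$.

(ii) Let $y_i$ be the labels and $\pi_{ia}(\theta)>0$ the predicted probabilities. For a direction $U\ne0$,
\[
\langle g_i(\theta),U\rangle=\sum_a\pi_{ia}(\theta)(Ux_i)_a-(Ux_i)_{y_i}.
\]
Call $i$ a \emph{witness} for $U$ if $Ux_i\ne0$ and $y_i$ indexes a smallest entry of $Ux_i$. The entries of $Ux_i$ sum to zero, so a witness has $\langle g_i(\theta),U\rangle>0$ for every $\theta$.

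At most $n-1$ indices have $Ux_i=0$. A fixed $U$ therefore lacks a witness with probability at most $e^{-\varrho(N-n)}$. The witnesses depend on $U$ only through the signs of the $m=NM(M-1)/2$ linear forms $(Ux_i)_a-(Ux_i)_{a'}$. The standard count of the faces of a hyperplane arrangement gives at most $\sum_{j\le d}2^j\binom mj\le(2m+1)^d\le(NM^2)^d$ sign patterns. A union bound completes the proof. \qed

\subsection{A Finite Family of Directions}

\begin{lemma}\label{lem:cone}
Under Assumption~\ref{as:inner}, there are unit vectors $n_1,\dots,n_m$ and continuous functions $c_j\ge0$ on $\R^N\times\cS$ such that $H^{-1}=\sum_jc_j\,n_jn_j^\top$.
\end{lemma}

\begin{proof}
The first step is the decomposition of Motzkin and Wasow \cite{motzkin}. The matrices $(e_a+e_b)(e_a+e_b)^\top$, $a\le b$, form a basis of the symmetric matrices, and their sum is positive definite. By congruence, every positive definite matrix has positive coordinates in some basis of matrices $xx^\top$. The same basis works in a neighborhood of that matrix.

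Cover the compact set $\{\nabla^2\varphi_i(A_i\theta):\theta\in\cS\}$ by finitely many such neighborhoods, and take a partition of unity. Summing over $i$ and including $\lambda I$ gives $H=\sum_kD_ka_ka_k^\top$. Here the finitely many vectors $a_k$ are fixed, and the $D_k\ge0$ are continuous. By the Cauchy--Binet formula,
\[
\det(H)\,x^\top H^{-1}x=\det(H+xx^\top)-\det H=\sum_{|J|=d-1}\Big(\prod_{k\in J}D_k\Big)\det[a_J,x]^2 .
\]
Each $\det[a_J,x]$ is a fixed linear form in $x$. Normalizing the nonzero forms gives the $n_j$.
\end{proof}

\subsection{From Flows to Inexact Iterations}

\begin{lemma}\label{lem:transfer}
Let $Y$ be a $C^1$ vector field on an open set $O$, with a trajectory $x(t)\to x_\infty\in O$. Suppose that near $x_\infty$ there is a $C^2$ function $V\ge0$ with
\[
V(x_\infty)=0,\qquad \nabla V^\top Y\le-aV,\qquad \|Y\|^2\le bV\qquad(a,b>0).
\]
Let $\cK\subset O$ be a compact neighborhood of the closure of the trajectory. There are $c_0,t_1,C>0$ with the following property. Suppose that $\alpha\le c_0$, $\eta(1+\alpha K)\le c_0$, $x_0=x(0)$, and
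\[
\|x_{k+1}-x_k-\alpha Y(x_k)\|\le\alpha\big(c_0\|Y(x_k)\|+\eta\big)
\]
for each $k<K$ such that $x_0,\dots,x_k\in\cK$. Then $x_k\in\cK$ for all $k\le K$, and $V(x_k)\le C(e^{-a\alpha k/2}+\eta^2)$ for $t_1/\alpha\le k\le K$.
\end{lemma}

\begin{proof}
Choose a closed ball in $\cK$, of radius $4\varepsilon$ about $x_\infty$, on which the hypotheses on $V$ hold. Since $V\ge0$ is $C^2$, we have $\|\nabla V\|\le C\sqrt V$ on the concentric ball of radius $3\varepsilon$. For $x_k$ in this smaller ball and $c_0$ small, Taylor's formula and Young's inequality give
\[
V(x_{k+1})\le(1-a\alpha/2)V(x_k)+C\alpha\eta^2 .
\]
Suppose the iterates lie in the smaller ball from an index $k_1$ onwards. Up to and including the first exit,
\[
V(x_k)\le e^{-a\alpha(k-k_1)/2}V(x_{k_1})+C\eta^2,\qquad
\|x_k-x_{k_1}\|\le C_1\big(\sqrt{V(x_{k_1})}+\alpha K\eta\big).
\]
The second bound follows by summing the step lengths, and $C_1$ does not depend on $k_1$ or $c_0$.

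Choose $\varepsilon'\le\varepsilon$ so that $C_1\sqrt V\le\varepsilon$ within distance $\varepsilon'$ of $x_\infty$. Choose $t_1$ so that $\|x(t)-x_\infty\|\le\varepsilon'/2$ for $t\ge t_1$, and put $k_1=\lceil t_1/\alpha\rceil$. The discrete Gr\"onwall inequality gives $\|x_k-x(\alpha k)\|\le C(t_1)c_0$ for $k\le\min\{k_1,K\}$. For small $c_0$ these iterates stay in $\cK$, and $\|x_{k_1}-x_\infty\|\le\varepsilon'$ if $k_1\le K$. Require also that $C_1c_0\le\varepsilon$. The later displacement is then at most $2\varepsilon$, so no exit occurs.
\end{proof}

\section{Proofs for the Double Loop}\label{app:double}

\subsection{Proof of Lemma~\ref{lem:length}}
Put $z_j=n_j^\top u$, and let $b_j=c_j|z_j|$ be the speed along $n_j$. For $J\subseteq[m]$ and a time interval $I$, define
\[
z_J=\max_{j\in J}|z_j|\quad(z_\emptyset=0),\qquad \Lambda_J(I)=\int_I\sum_{j\in J}b_j .
\]
We prove by induction on $k=|J|$ that, for every $I=[a,a']$,
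\begin{equation}\label{eq:claim}
\Lambda_J(I)\le C_k\big(z_J(a)+\Lambda_{J^c}(I)\big).
\end{equation}
Taking $J=[m]$ gives the lemma. The case $k=0$ is trivial. Fix $J$ with $|J|=k\ge1$, and let $C'\ge1$ be a constant that works for all smaller sets.

\paragraph{Step 1: A potential for the directions in $J$.}
Let $\mathcal U$ be the span of $\{n_j\}_{j\in J}$, with orthogonal projector $\Pi$. Let $\pi(\theta)\in\cS$ minimize $f$ over $\theta+\mathcal U$, and put $\Delta(\theta)=f(\theta)-f(\pi(\theta))$. Then $\nabla\Delta=\nabla f(\theta)-\nabla f(\pi(\theta))$ and $\Pi\nabla\Delta=\Pi u$. Strong convexity and smoothness give
\[
\frac\nu2\|\theta-\pi\|^2\le\Delta\le\frac{\|\Pi u\|^2}{2\nu},\qquad
\|\Pi u\|\le\|\nabla\Delta\|\le L_f\|\theta-\pi\| .
\]
So $\sqrt\Delta$, $\|\nabla\Delta\|$, $\|\Pi u\|$ and $z_J$ agree up to constant factors. For $\varepsilon>0$ it follows that
\[
\frac{d}{dt}\sqrt{\Delta+\varepsilon^2}\le-c\sum_{j\in J}\frac{b_j|z_j|}{z_J+\varepsilon}+C\sum_{j\notin J}b_j .
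\]
Integrate and let $\varepsilon\to0$. With the convention $0/0=0$, we obtain
\begin{equation}\label{eq:paid}
P(I)+\sup_Iz_J\le C\big(z_J(a)+\Lambda_{J^c}(I)\big),\qquad
P(I):=\int_I\sum_{j\in J}\frac{b_j|z_j|}{z_J}.
\end{equation}

\paragraph{Step 2: Reduction to $z_J>0$.}
Where $z_J=0$, all $b_j$ with $j\in J$ vanish. On each component of $\{t\in I:z_J>0\}$ that does not contain $a$, the function $z_J$ tends to zero at the left endpoint. It therefore suffices to prove \eqref{eq:claim} on compact intervals where $z_J>0$. The general case follows by exhausting the components and summing.

\paragraph{Step 3: Splitting the interval at gaps.}
Let $R=2\max\{L_f,C'\}$. We cut $I$ into successive pieces. At the start $t$ of a piece, put $Z=z_J(t)$. Of the $k+1$ disjoint ranges $(ZR^{-2i-2},ZR^{-2i}]$, $0\le i\le k$, at least one contains no $|z_j(t)|$ with $j\in J$. Write that range as $(h/R,hR]$, and let
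\[
J'=\{j\in J:|z_j(t)|\le h/R\}.
\]
This is a proper subset of $J$. End the piece $I'$ when $\Lambda_{[m]}(I')=h$, or at $a'$ if that comes first.

On $I'$, each $z_j$ changes by at most $L_fh\le hR/2$. Thus $z_J\le2Z$, and $|z_j|\ge hR/2\ge ZR^{-2k}/2$ for $j\in J\setminus J'$. Hence
\[
\Lambda_{J\setminus J'}(I')\le4R^{2k}P(I').
\]
If $\Lambda_{[m]}(I')=h$, the induction hypothesis for $J'$ gives
\[
h\le \frac{C'h}{R}+(C'+1)\big(\Lambda_{J\setminus J'}(I')+\Lambda_{J^c}(I')\big).
\]
Since $C'/R\le1/2$, we conclude that $\Lambda_{[m]}(I')\le C\big(P(I')+\Lambda_{J^c}(I')\big)$.

There are finitely many pieces, because $h\ge R^{-2k-1}\min_Iz_J>0$ and the $b_j$ are continuous. The last piece contributes at most $\sup_Iz_J$. Summing over the pieces and applying \eqref{eq:paid} proves \eqref{eq:claim}. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}
Put $q=F^{-1}u$ and $Z(t)=\int_0^tq$. Since $\dot v_i=w_ig_i^\top q$, we have $\frac d{dt}w_i^{-1}=-g_i^\top q$. Integration by parts gives
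\[
\frac1{w_i(t)}+g_i(\theta(t))^\top Z(t)=\frac1{w_i(0)}+\int_0^tZ^\top\nabla^2l_i\,\dot\theta
\ \le\ A(t):=\max_j\frac1{w_j(0)}+L_0\int_0^t\|Z\|\,\|\dot\theta\| .
\]
Drop the positive term $1/w_i(t)$ and maximize over $i$. Assumption~\ref{as:surround} yields $r\|Z\|\le A$. Hence $\dot A\le(L_0/r)A\dot s$, and so $A(t)\le A(0)e^{L_0s(t)/r}$. The display also gives $1/w_i\le A+\Gamma\|Z\|\le(1+\Gamma/r)A$, which is the first claim.

Now suppose that $s$ is bounded. Then $Z$ is bounded and each $v_i$ is bounded below. It follows that $F^{-1}$ and $q$ are bounded. Since $\sum_iw_ig_i=p-\lambda\theta$,
\[
\sum_i\big(v_i(t)-v_i(0)\big)=\int_0^t(p-\lambda\theta)^\top q
=\int_0^tp^\top q-\lambda\,\theta(t)^\top Z(t)+\lambda\int_0^tZ^\top\dot\theta .
\]
In the double loop $p=0$, and in the single loop $\int_0^t\|p\|=s(t)/\tau$. So the right side is bounded. The $v_i$ are bounded below and have a bounded sum, so they are bounded. \qed

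\subsection{Proof of Theorem~\ref{thm:flow}}
The vector field is $C^1$ on the open set $O=\{v:F(v,\theta^*(v))\succ0\}$. On the maximal interval of existence, $\theta$ stays in $\cS$ and solves $\dot\theta=-H^{-1}u$. Lemmas~\ref{lem:cone} and~\ref{lem:length} bound $s$, and Lemma~\ref{lem:weights} then bounds $v$. The trajectory therefore stays in a compact subset of $O$ and exists for all time.

On bounded sets of $v$ with $\theta^*(v)\in\cS$, the matrices $H$, $B$ and $F^{-1}$ are bounded. Also, $\|u\|^2$ and $E$ agree up to constant factors. Thus
\begin{equation}\label{eq:decay}
\dot E=-u^\top H^{-1}u\le-cE,\qquad \|\dot v\|^2\le CE .
\end{equation}
So $E$ decays exponentially, and $v(t)$ converges to a point where $\Phi=f^*$. Since $\Phi\ge f^*$ everywhere, this point is a global minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:stochastic}}
Choose a compact neighborhood $\cK\subset O$ of the closure of the flow trajectory, small enough that $\theta^*(\cK)\subset\Theta$. Let $\bar\mu$ be at most the smallest eigenvalue of $H$ on $\cK\times\Theta$. Since $\theta^\circ$ is interior to $\cS$, the bounds \eqref{eq:decay} show that Lemma~\ref{lem:transfer} applies with $V=\Phi-f^*$.

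We use the following result \cite[Proposition~1]{rakhlin}. Run projected SGD with stepsizes $1/(\bar\mu t)$ on a $\bar\mu$-strongly convex function, with unbiased gradients of norm at most $G$. For $T\ge4$ and $\delta'<1/e$, with probability at least $1-\delta'$, every iterate $t\le T$ is within squared distance $C_*G^2\log(\log(T)/\delta')/(\bar\mu^2t)$ of the minimizer. Here $C_*$ is an absolute constant.

Condition on the past at an outer iteration with $v_k\in\cK$. Put $\iota=\log(KT/\delta)$, and write $\theta^t$ for the inner iterates. The stochastic gradients are bounded on $\cK\times\Theta$. So, with probability at least $1-\delta/(2K)$,
\[
\|\theta^t-\theta^*(v_k)\|\le C\sqrt{\iota/t}\qquad\text{for all }t\le T+1.
\]
The matrices $\hat F$ and $\hat B$ are averages of bounded terms with conditional means $F(v_k,\theta^t)$ and $B(v_k,\theta^t)$. By Azuma's inequality, applied entrywise, they are within $C\sqrt{\iota/T}$ of the averages of those means with probability at least $1-\delta/(2K)$.

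Now $F$, $B$ and $\nabla f$ are Lipschitz on $\cK\times\Theta$, and $T^{-1}\sum_{t\le T}t^{-1/2}\le2/\sqrt T$. Hence $\hat F$, $\hat B$ and $\nabla f(\theta_k)$ are within $C\sqrt{\iota/T}$ of their exact values at $\theta^*(v_k)$. On $\cK$ the exact matrix $F$ is uniformly positive definite. For the stated $T$, the matrix $\hat F$ is therefore invertible, and the direction in \eqref{eq:double} has error at most $\eta=C\sqrt{\iota/T}$.

Take a union bound over the $K$ iterations. The condition on $T$ ensures that $\eta(1+\alpha K)\le c_0$. Lemma~\ref{lem:transfer} gives the claim when $\alpha K\ge t_1$. When $\alpha K<t_1$, the claim holds after enlarging $C$, because $\Phi$ is bounded on $\cK$. \qed

\section{Proofs for the Single Loop}\label{app:single}

\subsection{Proof of Theorem~\ref{thm:single}}
Points with $E=0$ are equilibria, so $E>0$ along the trajectory. For $\theta\in\cS$, the quantities $E$ and $\|u\|^2+\|p\|^2$ agree up to constant factors. Since $H\succeq\lambda I$, we also have $\|p\|^2\le\cD/(\lambda\tau^2)$. Using $\dot p=u+H\dot\theta$ and $\|H\dot\theta\|^2\le\|H\|\cD$, we get
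\begin{equation}\label{eq:cross}
\frac d{dt}\,u^\top p=\|u\|^2+u^\top H\dot\theta-\tau\,p^\top\nabla^2f\,p\ \ge\ \tfrac12\|u\|^2-C(1+\|H\|)\cD .
\end{equation}

\paragraph{Step 1: Finite length in case (a).}
On $\cS$, the eigenvalues of all the $\nabla^2l_i$ lie in one compact subinterval of $(0,\infty)$. So $H$ has bounded condition number for all weights, and $\|p\|\,\|H\dot\theta\|\le C\cD$. The function $\chi=\|p\|\,u^\top p$ is $C^1$. For $p\ne0$,
\begin{align*}
\dot\chi&=\|p\|\,u^\top\dot p+\frac{(u^\top p)(p^\top\dot p)}{\|p\|}-\tau\|p\|\,p^\top\nabla^2f\,p\\
&\ge\|p\|\|u\|^2-2\|u\|\|p\|\|H\dot\theta\|-\tau L_f\|p\|^3 ,
\end{align*}
where we dropped $(u^\top p)^2/\|p\|\ge0$. The inequality also holds at $p=0$. Since $\|u\|,\|p\|\le C\sqrt E$ and $\|p\|^3\le C\sqrt E\,\cD$, it follows that
\[
\|p\|E\le C_1\dot\chi+C\sqrt E\,\cD
\]
for some constant $C_1$. Next, $\frac d{dt}(\chi/E)=\dot\chi/E+\chi\cD/E^2$ and $|\chi|\le CE^{3/2}$. Therefore
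\[
\|p\|\le C_1\frac d{dt}\Big(\frac\chi E\Big)-C\frac{\dot E}{\sqrt E}.
\]
Integration gives $s(t)=\tau\int_0^t\|p\|\le C\sqrt{E_0}$.

\paragraph{Step 2: Finite length in case (b).}
Let $X$ have rows $x_i^\top$. It has full column rank by Assumption~\ref{as:surround}. With $D=\diag(w_i^2\varphi_i'^2)$, we have $F=X^\top DX$ and
\[
\dot w=\diag(\varphi_i')^{-1}DX(X^\top DX)^{-1}u .
\]
For a fixed $X$ of full column rank, $\|(X^\top DX)^{-1}X^\top D\|$ is bounded over all positive diagonal $D$ \cite{stewart}. The $|\varphi_i'|$ are bounded below on $\cS$, so $\|\dot w\|\le C\|u\|$. Consequently
\[
\|H\|\le CS,\qquad S(t):=1+4\sqrt{2E_0/\tau}+\int_0^t\|u\| .
\]
Note that $\|p\|\le S/4$. Put $W=E-(\varepsilon/S)\,u^\top p$. For small $\varepsilon>0$ we have $E/2\le W\le2E$, and \eqref{eq:cross} gives
\[
\dot W\le-(1-C\varepsilon)\cD-\frac{\varepsilon}{2S}\|u\|^2+\frac{\varepsilon\|u\|^2\|p\|}{S^2}
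\le-\frac cS\big(\|u\|^2+\|p\|^2\big).
\]
Hence $\frac d{dt}\sqrt W\le-c(\|u\|+\|p\|)/S$, and so $\int(\|u\|+\|p\|)/S\le C$. The integral of $\|u\|/S$ equals $\log(S(t)/S(0))$. Thus $S$ is bounded, and then so is $s=\tau\int\|p\|$.

\paragraph{Step 3: Convergence of the flow.}
In both cases, Lemma~\ref{lem:weights} shows that $v$ is bounded. The trajectory stays in a compact set on which $F\succ0$, so it exists for all time. Fix a bounded neighborhood of the range of $v$. On it, for $\theta\in\cS$ and small $\varepsilon>0$, the function $V=E-\varepsilon u^\top p$ satisfies, by \eqref{eq:cross},
\[
E/2\le V\le2E,\qquad \dot V\le-cV,\qquad \|(\dot v,\dot\theta)\|^2\le CV .
\]
So the flow converges exponentially to a point with $\theta=\theta^\circ$ and $p=0$.

\paragraph{Step 4: Discretization.}
Algorithm~\ref{alg:single} differs from the Euler step of size $\alpha$ only by using $p(v_{k+1},\theta_k)$ in place of $p(v_k,\theta_k)$. On a compact neighborhood of the trajectory, the two steps differ by at most $C\alpha^2\|Y\|$, where $Y$ is the vector field. For small $\alpha$, Lemma~\ref{lem:transfer} applies with $\eta=0$ and every $K$. It gives $E_k\le Ce^{-c\alpha k}$. Finally, $\|\theta_k-\theta^*(v_k)\|\le\|p_k\|/\lambda$ and $\|\theta_k-\theta^\circ\|^2\le CE_k$. Together these give $\Phi(v_k)-f^*\le CE_k$. \qed

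\subsection{Proof of Theorem~\ref{thm:local}}
Put $x=\theta-\theta^\circ$ and $\xi=(x,p)$. Because $BB^\top F^{-1}=I$, the weight update changes the inner gradient to $p+\alpha Qx+\mathcal O(\|x\|^2)$. Up to $\mathcal O(\|\xi\|^2)$, one iteration is therefore
\begin{equation}\label{eq:linear}
x^+=x-\beta(p+\alpha Qx),\qquad p^+=(I-\beta H)(p+\alpha Qx),
\end{equation}
where $H=H(v,\theta^\circ)$. Also, $\|v^+-v\|\le C\|\xi\|$.

Take $v=v^\circ$, and let $(x,p)$ be a complex eigenvector of \eqref{eq:linear} with eigenvalue $z$. The first equation shows that $x=0$ would force $p=0$, so we may assume $\|x\|=1$. Eliminating $p$ gives
\[
\big[z^2I-z(2I-\beta H-\alpha\beta Q)+(I-\beta H)\big]x=0 .
\]
The numbers $a=\alpha\beta\,x^*Qx$ and $b=\beta\,x^*Hx$ are real and lie in $(0,1]$. Multiplying by $x^*$ gives $z^2-(2-a-b)z+1-b=0$.

If the roots of this quadratic are not real, then $|z|=\sqrt{1-b}\le1-\beta\mu/2$. If they are real, they are nonnegative, since their sum and product are. The numbers $1-z_1$ and $1-z_2$ have product $a$ and sum $a+b$. Each is therefore at least $a/(a+b)\ge\alpha\nu/(\alpha\nu+L)$. In both cases the spectral radius is less than $\rho$.

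Choose a norm in which \eqref{eq:linear} at $v^\circ$ has operator norm less than $\rho$. By continuity, the full iteration satisfies $\|\xi^+\|\le\rho\|\xi\|$ in a neighborhood of $(v^\circ,\theta^\circ)$. While this holds, $v$ moves by at most $C\|\xi_0\|/(1-\rho)$ in total. So iterates that start close enough remain in the neighborhood, and they converge to a point with $\xi=0$.

For the stated stepsizes, $\beta\mu=1/\max\{\kappa,\sqrt{\kappa\kappa_f}\}$ and $\alpha\nu/(\alpha\nu+L)\ge1/(1+\sqrt{\kappa\kappa_f})$. This gives the last claim. \qed

\end{document}
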